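# Constant-Competitive Subset Selection of Consistent Search Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing over a pool of $k$ heuristics makes a search smaller but each of its steps slower, so it is usual to select a subset. We study this choice under its actual cost, counted in successor generations and heuristic lookups. Unless P = NP, no efficient method selects a subset within a constant factor of the best. We show that a randomized search which reselects as it runs does achieve a constant factor, up to an additive term, provided the heuristics are consistent and all available for lookup.

With unit-cost lookups, our bounds in expectation are as follows. On any finite graph, given a limit $d$, a variant of A\* generates at most $(1+\varepsilon)N+\varepsilon k$ successors and makes $O(d/\varepsilon)$ lookups for each. Here $N$ is the number generated under the best $d$ heuristics, with the last $f$-layer counted in full. For depth-first branch and bound on trees, and for an iteration of IDA\*, no limit need be given. The cost is within a constant factor of that of the best subset of any size, evaluated lazily in its best order, plus $O(k^2\log k)$. Consistency and randomization are both necessary, and the additive terms in total cost are optimal or within a logarithmic factor of optimal.

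## 1 Introduction

A heuristic earns its place in a search by saving more work than it takes to evaluate. Automatic constructions such as pattern databases [Culberson and Schaeffer, 1998] and landmarks [Goldberg and Harrelson, 2005] supply far more heuristics than can pass this test together, and the value of each depends on which others are present.

Rayner, Sturtevant and Bowling [2013] posed the choice of $d$ heuristics from an arbitrary pool as an optimization problem. They proved that greedy selection nearly maximizes a weighted sum of heuristic values. That sum stands in for search effort, and its guarantee does not transfer: a subset can collect almost all of it while leaving one enormous region unpruned.

This paper gives a guarantee on the effort itself, for the case where lookup time is the constraint. Choosing a good subset is intractable even approximately (Proposition 1). Searching about as cheaply as the best subset turns out to be tractable, because a search need not commit to a subset. We give a rule that looks up a few heuristics at each state and matches every small subset at most states. Consistency then limits the harm done at the remaining states, since anything generated below a missed cutoff can itself be cut off.

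This yields a variant of A\* that competes with every subset within a given lookup limit (Theorem 1). A second use of the rule, now to choose among limits, yields a depth-first search that has no parameter and competes with every ordered subset at once (Theorem 2). Both always return optimal solutions, and neither needs training or a model of the domain.

The whole pool must be available, so our results do not address limits on memory. Our cost measure counts generations and lookups, and we discuss bookkeeping separately.

## 2 Background

Holte *et al.* [2006] showed the benefit of maximizing over many pattern databases, and reduced its overhead by stopping at the first lookup that causes a cutoff. Later methods choose subsets using predictions of tree size or running time [Barley *et al.*, 2014; Lelis *et al.*, 2016]. For landmarks, minimizing the search space is NP-hard [Bauer *et al.*, 2010]. Greedy guarantees are known for the number of states *excluded* [Fuchs, 2010] and for summed heuristic values [Rayner *et al.*, 2013], and Le and Ngo [2026] study the limits of approximating the latter kind of objective. Neither guarantee bounds the remaining effort multiplicatively. Eden *et al.* [2022] relate memory to effort on worst-case graphs, whereas we compare with the best subset on each instance.

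Other methods decide during search. They include active landmarks [Goldberg and Werneck, 2005], random choice of heuristic [Zahavi *et al.*, 2007], selective max [Domshlak *et al.*, 2012], and rational lazy A\* [Tolpin *et al.*, 2013]. Our algorithms belong to this family. We know of no earlier member with a constant-factor guarantee against the best subset.

Our sampling rule adapts multiplicative reweighting, as used by Clarkson [1995] and in adversarial bandits [Auer *et al.*, 2002]. Its guarantee is an online counterpart of the *stable lotteries* of Cheng *et al.* [2019], which are random committees to which few voters prefer any given outsider. Streeter and Golovin [2008] give related regret bounds for online coverage. Running several parameter settings side by side at a logarithmic loss is standard (compare Luby *et al.* [1993]); Section 4 avoids that loss.

## 3 Subset Selection During Search

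We search a finite directed graph with non-negative edge costs, a start $s$, and a set of goals with no outgoing edges. Write $\delta(s,v)$ for the distance to $v$ and $f^*<\infty$ for the optimal solution cost. Generating the next successor of a known state costs 1. It reveals the edge cost, the successor, its out-degree, and whether it is a goal.

The pool is $C=\{h_1,\dots,h_k\}$ with $k\ge2$. Looking up $h_i$ at a known state has a known price $c_i>0$, and $c(H)$ is the total price of $H\subseteq C$. Each heuristic is *consistent*: it is non-negative, is zero at goals, and satisfies $h_i(u)\le \mathrm{cost}(u,v)+h_i(v)$ on every edge. A subset is combined as

$$h^H(v)=\max\bigl(\{0\}\cup\{h_i(v):h_i\in H\}\bigr). \tag{1}$$

### 3.1 Optimization Problem

**Best-first search.** With $h^H$, and with ties broken against the goal, A\* generates

$$N_H=\sum_{v\,:\,\delta(s,v)+h^H(v)\le f^*}\deg(v) \tag{2}$$

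successors. If it evaluates $H$ at each, its cost is

$$(1+c(H))\,N_H. \tag{3}$$

Caching or lazy evaluation can reduce this by at most a factor of the largest out-degree, since an expanded state needs all of its lookups.

**Depth-first search.** Here the graph is a tree with ordered children, and we write $g(v)=\delta(s,v)$. Branch and bound seeks the cheapest goal of cost below an initial bound $U_0\le\infty$. Let $U(v)$ be the minimum of $U_0$ and the costs of all goals at or before $v$ in preorder. A value $x$ *cuts* $v$ if

$$g(v)+x\ge U(v). \tag{4}$$

Let $\sigma$ be a *list*, that is, an ordered subset of $C$. A node is *$\sigma$-live* if $h^\sigma(v)$ does not cut it. Along a path $g+h^\sigma$ never falls and $U$ never rises, so every ancestor of a $\sigma$-live node is $\sigma$-live.

Branch and bound with $\sigma$ generates the children of the $\sigma$-live nodes. At each it makes lookups in order, stopping if one cuts the node, and it makes none if 0 already cuts the node. For such a child $v$, let $\pi_\sigma(v)$ be 1 plus the price of these lookups. For every other node let $\pi_\sigma(v)=0$. The cost of $\sigma$ is

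$$\textstyle\sum_v\pi_\sigma(v). \tag{5}$$

Neither cost can be efficiently minimized, even approximately. To show this we use a *broom*. Its *handle* is a path of $Z$ edges from $s$. The end of the handle has first an edge of cost 1 to a goal, and then edges to $q$ disjoint dead-end paths of $R$ states each, the *bristles*. All other edges cost 0, so $f^*=1$. A function that is 2 on some bristles and 0 elsewhere is consistent.

**Proposition 1** *Fix an integer $\alpha\ge1$. Unless P = NP, no polynomial-time algorithm, given an explicit tree and a consistent pool with unit prices, always finds a subset whose cost (3) is at most $\alpha$ times the minimum plus $k^\alpha$. The same holds for lists under cost (5).*

*Proof.* Set Cover is NP-hard to approximate within any constant factor (see Dinur and Steurer [2014]). Take an instance with $q$ elements, $k$ sets, and a smallest cover of size $\tau\ge1$. Build a broom with one bristle per element, $Z=k^\alpha+q+1$, $R=4\alpha(k+1)Z$, and $U_0=\infty$. Each set gives a heuristic equal to 2 on the bristles of its elements.

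Under either cost, a cover $H$ costs between $Z(1+|H|)$ and $2Z(1+|H|)$, and a non-cover costs at least $R$. The algorithm's output costs at most $3\alpha Z(1+\tau)<R$. It is therefore a cover, of size at most $3\alpha(1+\tau)\le6\alpha\tau$. □

### 3.2 A Backoff Sampler

We replace the fixed subset with a *sampler*. It has a parameter $L$ and ignores heuristics priced above $L$. For each remaining heuristic it sets $a_i=c_i/L\le1$ and keeps a number $y_i\ge1$, initially $y_i^0=1+a_ik$. A *round* at a state $v$ proceeds as follows.

1. Draw each $h_i$ independently with probability $1/y_i$, and look up those drawn.
2. The drawn heuristic of largest value *wins*, with ties broken by index. Return its value, or 0 if none was drawn.
3. Update each drawn heuristic by

$$y_i\leftarrow\begin{cases}(1+y_i)/2&\text{if it won,}\\(1+a_i)\,y_i&\text{if it lost.}\end{cases} \tag{6}$$

A round *misses* $h_i$ if it returns less than $h_i(v)$.

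In the next two lemmas, the state of each round and the decision to stop may depend on everything that happened before that round's draws. The number of rounds $T$ is a bounded random variable, and $y_i^T$ is the final value of $y_i$. The proofs use nothing about the heuristic values except that they are non-negative.

**Lemma 1** *If $c_i\le L$, the number $M_i$ of rounds that miss $h_i$ satisfies*

$$\mathbb E[M_i]\le \frac{2c_i}{L}\bigl(\mathbb E[T]+k\bigr). \tag{7}$$

*Proof.* Condition on everything before a round's draws. Let $w$ be the probability that $h_i$ would win if drawn. This event depends only on the other heuristics' draws, so it is independent of whether $h_i$ is drawn. A miss requires both that it occurs and that $h_i$ is not drawn. Hence $\Pr[\text{miss}]\le w(1-1/y_i)$. The expected change in $y_i$ is

$$\frac1{y_i}\Bigl((1-w)\,a_iy_i-w\,\frac{y_i-1}{2}\Bigr)\le a_i-\tfrac12\Pr[\text{miss}]. \tag{8}$$

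Summing over the rounds gives

$$\mathbb E[y_i^T]\le y_i^0+a_i\mathbb E[T]-\tfrac12\mathbb E[M_i]. \tag{9}$$

The lemma follows from $y_i^T\ge1$ and $y_i^0=1+a_ik$. □

The sampler places no explicit limit on the lookups in a round. They are limited on average because a round has only one winner.

**Lemma 2** *The expected total price of the lookups is at most $4L\,\mathbb E[T]$.*

*Proof.* Suppose $h_i$ wins $w_i$ times and loses $\ell_i$ times. A win multiplies $y_i$ by at least $1/2$, and a loss multiplies it by $1+a_i\ge2^{a_i}$. Thus $a_i\ell_i\le w_i+\log_2(y_i^T/y_i^0)$, and

$$c_i(\ell_i+w_i)\le L(a_i\ell_i+w_i)\le L\bigl(2w_i+\log_2(y_i^T/y_i^0)\bigr). \tag{10}$$

By $\ln x\le x-1$ and line 9,

$$\mathbb E\bigl[\log_2(y_i^T/y_i^0)\bigr]\le\frac{a_i\mathbb E[T]}{y_i^0\ln2}\le\frac{\mathbb E[T]}{k\ln2}. \tag{11}$$

Sum line 10 over at most $k$ heuristics. Since $\sum_iw_i\le T$, the expected total is at most $(2+1/\ln2)L\,\mathbb E[T]$. □

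### 3.3 Best-First Algorithm

Given a limit $d>0$ and $0<\varepsilon\le1$, we use one sampler with $L=8d/\varepsilon$. The search stores every edge it generates. Let $\hat g(v)$ be the distance from $s$ to $v$ along stored edges, and let $\hat h(v)$ be the largest value returned at $v$ so far. A known state is *open* if it is a goal or has an ungenerated outgoing edge. Its *key* is $\hat g(v)+\hat h(v)$.

Run a round at $s$, and then repeat:

1. Select an open state $v$ of least key. If it is a goal, return the shortest stored path to it.
2. Otherwise generate one new edge $(v,u)$. Run a round at $u$, and another round at $v$.

The repeated round at $v$ ensures that one unlucky draw wastes only one generation, whatever the degree of $v$.

**Theorem 1** *For a consistent pool on any finite graph, this search always returns an optimal path. For every $H\subseteq C$ with $c(H)\le d$, its number of generations $G$ satisfies*

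$$\mathbb E[G]\le(1+\varepsilon)N_H+\varepsilon k. \tag{12}$$

*Its lookups have expected total price at most $(32d/\varepsilon)(2\mathbb E[G]+1)$. With $\varepsilon=1$, its expected cost is $O\bigl((1+d)(N_H+k)\bigr)$.*

*Proof.* Fix an optimal path. Consider the first state on it whose next path edge is ungenerated, or its goal if there is no such state. This state is open, and its key is at most $f^*$ because $\hat h$ is admissible. So every selected key is at most $f^*$, and a selected goal is optimal. The search ends because each iteration generates a new edge.

Call a generation from $v$ *wasted* if $\delta(s,v)+h^H(v)>f^*$. At most $N_H$ generations are not wasted. At a wasted one,

$$\delta(s,v)+\hat h(v)\le\hat g(v)+\hat h(v)\le f^*<\delta(s,v)+h^H(v). \tag{13}$$

The latest round at $v$ therefore missed a member of $H$. A new round at $v$ follows every generation from $v$, so distinct wasted generations correspond to distinct rounds. Hence $G\le N_H+\sum_{h_i\in H}M_i$. There are $T=2G+1$ rounds, and Lemma 1 gives

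$$\mathbb E[G]\le N_H+\frac{\varepsilon}{4}\bigl(2\mathbb E[G]+1+k\bigr)\le N_H+\frac\varepsilon2\,\mathbb E[G]+\frac{\varepsilon k}2. \tag{14}$$

Line 12 follows from $1/(1-\varepsilon/2)\le1+\varepsilon\le2$. Lemma 2 bounds the lookups. □

The proof has two useful variations. If we stop it when the least key first equals $f^*$, it gives the same bounds with a strict inequality in line 2. That count includes only states which A\* must expand under any tie-breaking. If instead we keep one sampler across $Q$ problems, then $T=2G+Q$ and $\mathbb E[G]\le(1+\varepsilon)N_H+\varepsilon(k+Q)/2$, where $G$ and $N_H$ are totals. The term in $k$ is then paid once for the whole workload.

**Bookkeeping.** The sampler need not scan the pool. Since $y_i$ changes only when $h_i$ is drawn, its next draw can be scheduled with one geometric random variable. On trees, the remaining overhead is that of a priority queue. On general graphs a new edge may lower stored values of $\hat g$. Repairing them needs no generations or lookups, but our general bound for this work is only $O(G^2\log G)$, from rerunning Dijkstra's algorithm on the stored edges.

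## 4 Removing the Lookup Limit

The best limit is seldom known. Let $J$ be the least non-negative integer with $2^J\ge c(C)$. Running Theorem 1 side by side for $d=1,2,4,\dots,2^J$ competes with every subset, but loses a factor of $J+1$. We now remove this factor for depth-first search, and strengthen the comparison to lazily evaluated lists.

### 4.1 A Racing Approach

Depth-first searches with different limits all move forward through the same preorder, so one can take over where another stops. Their progress can also be compared, which lets a sampler choose among them.

**Positions.** A *position* is a prefix of the preorder, whose nodes we call *passed*. Its *stack* is the chain of passed nodes that have an unpassed child. We record $U(v)$ with each stack node $v$. The current bound $U$ is $U(\cdot)$ of the last passed node.

To *discard* the top of the stack, or a node just generated, is to pass all its remaining descendants without generating them. We discard $v$ only when $g(v)+x\ge U$ for some $x\le h^C(v)$. No improving goal is lost, so the search always knows $U$ and a goal attaining it if $U<U_0$.

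A position is *clean* if every stack node is $C$-live. Such nodes are $\sigma$-live for every list $\sigma$.

**Workers.** Set $\Lambda=2^J(k+J)$. For $0\le j\le J$, *worker $j$* starts from a given position with fresh samplers $S_0,\dots,S_j$, where $S_\ell$ has parameter $512\cdot2^\ell$. Every node has a *meter*, initially zero. With $v$ denoting the top of the stack, the worker repeats the following.

- If the meter of $v$ is at least $2^j$, *retest* $v$. Reset the meter, run a round of $S_j$ at $v$, and discard $v$ if the returned value $x$ has $g(v)+x\ge U$.
- Otherwise take a *step* from $v$. Generate its next child $u$ and update $U$. Run rounds of $S_0,S_1,\dots,S_j$ at $u$ in turn, stopping and discarding $u$ as soon as a returned value cuts it. If $S_\ell$ was the last sampler used, the step has *weight* $2^\ell$. Add this weight to the meter of $v$.

The worker stops when the stack is empty or its steps have total weight at least $\Lambda$.

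**Races.** Let $B=J+1$. A *race* uses a fresh sampler whose pool consists of the $B$ workers, with unit prices and $L=32$. To look up a worker is to run it from the current position with fresh randomness. Its value is the number of nodes it passes. The sampler only compares these values, which it can do by comparing the stopping points in preorder.

A *leg* is one round of this sampler. After it, the search moves to the winner's position, or stays where it is if no worker was drawn. It then *cleans* the position. The $C$-live stack nodes form an initial segment of the stack, which includes all those left from before the leg. We find the end of this segment by binary search among the new stack nodes, looking up the whole pool at each probe, and discard the rest.

A race has $B$ legs, or fewer if the search ends. The full algorithm passes the root, looks up the whole pool there, and discards the root if it is cut. It then runs races until the stack is empty. Workers can share the starting stack and record only their changes, so each needs $O(\Lambda)$ bookkeeping operations plus $O(1)$ per lookup.

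### 4.2 Optimality Analysis

We first show that, for each list, one of the workers keeps pace with it.

**Lemma 3** *Every worker has expected cost $O(\Lambda)$. Let $\sigma$ be a list, and let $j$ be the least non-negative integer with $2^j\ge c(\sigma)$. From a clean position, with probability at least $7/8$, worker $j$ either ends the search or passes nodes whose values $\pi_\sigma$ sum to at least $\Lambda/4$.*

*Proof.* For any worker $j$, let $X$ be the total weight of its steps and $T_\ell$ the number of rounds of $S_\ell$. Then $X<\Lambda+2^j\le2\Lambda$. Count each round of $S_\ell$ as $2^\ell$. The rounds of a step total less than twice its weight, and each retest clears at least $2^j$ from a meter. So

$$\textstyle\sum_\ell2^\ell T_\ell\le3X\le6\Lambda. \tag{15}$$

There are at most $\Lambda$ generations. By Lemma 2 and line 15, the lookups have expected price $O(\Lambda)$.

Now let $j$ correspond to $\sigma$. Let $H_\ell$ be the longest prefix of $\sigma$ of price at most $2^\ell$. Then $H_j=\sigma$, while $H_\ell\ne\sigma$ for $\ell<j$. Let $m_\ell$ count the rounds of $S_\ell$ that miss a member of $H_\ell$, and put $Y=\sum_\ell2^\ell m_\ell$. Lemma 1 gives $\mathbb E[m_\ell]\le(\mathbb E[T_\ell]+k)/256$. Hence

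$$\mathbb E[Y]\le\frac{6\Lambda+2^{j+1}k}{256}\le\frac{\Lambda}{32}. \tag{16}$$

Let $P$ be the sum of $\pi_\sigma$ over the nodes the worker passes. We claim that

$$X\le2P+2Y. \tag{17}$$

First consider a step of weight $2^\ell$ from a $\sigma$-live node to its child $u$. If $\ell=0$, the weight is at most $\pi_\sigma(u)$. If $\ell\ge1$, the round of $S_{\ell-1}$ did not cut $u$, so 0 does not cut $u$ either. There are two cases.

- A member of $H_{\ell-1}$ cuts $u$. Then that round missed it, and contributes half the step's weight to $Y$.
- No member of $H_{\ell-1}$ cuts $u$. Since $H_{\ell-1}\ne\sigma$, the list looks up a longer prefix at $u$. Thus $\pi_\sigma(u)>2^{\ell-1}$, which is half the step's weight.

Next consider the steps from a node $v$ that is not $\sigma$-live. The starting position was clean, so this worker generated $v$, and $v$ survived a round of $S_j$. Every round of $S_j$ that $v$ survives returns some $x\ge0$ with

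$$g(v)+x<U\le U(v)\le g(v)+h^\sigma(v). \tag{18}$$

Such a round misses a member of $H_j$ and contributes $2^j$ to $Y$. The steps from $v$ that follow it, up to the next retest of $v$, weigh less than $2\cdot2^j$ in total.

The first kind of step charges only rounds of $S_0,\dots,S_{j-1}$, and the second only rounds of $S_j$. No round or node is charged twice, which proves line 17.

By line 16 and Markov's inequality, $Y\le\Lambda/4$ with probability at least $7/8$. If this holds and the search has not ended, then $X\ge\Lambda$, and line 17 gives $P\ge\Lambda/4$. □

The sampler guarantee now lets a race keep pace with that worker without knowing which one it is. Put $A=B\Lambda$.

**Lemma 4** *A race from a clean position has expected cost $O(A)$. For every list $\sigma$, with probability at least $1/2$, it either ends the search or passes nodes whose values $\pi_\sigma$ sum to at least $A/8$.*

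*Proof.* In each leg, imagine fixing the randomness of all workers before the sampler draws. Every worker then has a definite value, so Lemmas 1 and 2 apply with pool size $B$ and $T\le B$.

By Lemma 2, at most $128B$ workers are run in expectation. Whether a worker is drawn is independent of its randomness in that leg, so each run costs $O(\Lambda)$ in conditional expectation. Cleaning searches among at most $\Lambda$ nodes. It makes at most $\lceil\log_2(\Lambda+1)\rceil\le2(k+J)$ probes, each of price at most $2^J$, and so costs at most $2\Lambda$ per leg. The expected total is $O(B\Lambda)$.

Let $j$ correspond to $\sigma$. Call a leg *bad* if it misses worker $j$, or if the run of worker $j$, whether performed or not, fails the conclusion of Lemma 3. The expected number of misses is at most $(2/32)(B+B)=B/8$. Every leg starts clean, so the expected number of failures is also at most $B/8$. With probability at least $1/2$, then, at most $B/2$ legs are bad.

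A leg that is not bad passes every node that worker $j$ would pass. If the search does not end and at most $B/2$ legs are bad, at least $B/2$ legs each pass a total of at least $\Lambda/4$. □

Each race starts afresh, so the comparison may even use different lists in different parts of the tree.

**Theorem 2** *For a consistent pool on any finite ordered tree, the racing algorithm returns a cheapest goal of cost below $U_0$, or correctly reports that there is none. For every partition of the preorder into intervals $I_1,\dots,I_r$ and all lists $\sigma_1,\dots,\sigma_r$, its expected cost is*

$$O\Bigl(\;\sum_{m=1}^r\sum_{v\in I_m}\pi_{\sigma_m}(v)\;+\;rA\Bigr), \tag{19}$$

*where $A=(J+1)2^J(k+J)$ and the hidden constant is absolute. In particular, with unit prices its expected cost is at most a constant times the minimum of (5) over all lists, plus $O(k^2\log k)$.*

*Proof.* Correctness holds because no improving goal is discarded. Let $\Pi$ be the double sum in line 19.

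Suppose the first unpassed node at the start of a race lies in $I_m$. Call the race *productive* if it passes the rest of $I_m$, or passes nodes of $I_m$ whose values $\pi_{\sigma_m}$ sum to at least $A/8$. At most $r+8\Pi/A$ races can be productive.

By Lemma 4 applied to $\sigma_m$, each race is productive with probability at least $1/2$, whatever happened earlier. The expected number of races is therefore at most $2r+16\Pi/A$. Each has conditional expected cost $O(A)$, and the lookups at the root cost at most $A$. This proves line 19. With unit prices $2^J<2k$, and we take $r=1$. □

An iteration of IDA\* stops at the first goal below its bound. The proof applies unchanged if reaching that goal counts as ending the search and $\pi_\sigma$ is set to zero on later nodes. Under any fixed schedule of bounds, the algorithm thus competes with the best list for each iteration separately.

## 5 Lower Bounds

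We now show that the additive terms, consistency and randomization are all needed. Prices are 1 throughout. An algorithm learns about the instance only through generations and lookups, and must always return an optimal path.

**Proposition 2** *Let $1\le d\le k$ be an integer. For every randomized algorithm there is a tree with a consistent pool on which its expected cost is at least $dk/4$, although some $H$ with $|H|\le d$ has $N_H=d+1$ and costs at most $(d+1)^2$ under both (3) and (5).*

*Proof.* Take a broom with $Z=0$ and $d$ bristles of $k$ states each. For each bristle independently, choose one heuristic uniformly at random to equal 2 on it. All other values are 0. The chosen heuristics form $H$.

On each bristle, the algorithm must either see the value 2 or generate every state. Otherwise its observations also fit an instance in which all heuristics vanish on that bristle and its last state is a goal of cost 0.

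The first $\lfloor k/2\rfloor$ lookups on a bristle find the value 2 with probability at most $1/2$. If they do not, the algorithm spends at least $k/2$ there. Its expected cost over the random instance is thus at least $dk/4$, and the same holds for some fixed instance. □

So the term of order $dk$ in the total cost of Theorem 1 cannot be reduced when $d$ is small relative to $k$. Taking $d=\lfloor k/(32\alpha)\rfloor$, for $k\ge32\alpha$, shows that any algorithm within a factor $\alpha$ of the best list needs an additive term of $\Omega(k^2/\alpha)$. Theorem 2 is within a factor $O(\log k)$ of this.

**Proposition 3** *Suppose the heuristics need only be admissible. For every $N\ge1$ and every randomized algorithm, there is an instance on which its expected cost is at least $Nk/4$, although A\* with one of the heuristics generates at most $N+1$ successors.*

*Proof.* Take $Z=0$ and one bristle of $Nk$ states. Choose uniformly one heuristic and one of the first $N$ states of the bristle. Set that single value to 2 and all others to 0. The pool is admissible, and A\* with the chosen heuristic goes no further than the chosen state. As before, the algorithm must find the 2 among $Nk$ equally likely places or generate all $Nk$ states. □

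**Proposition 4** *Fix an integer $\alpha\ge2$. For every deterministic algorithm there is a tree with a consistent pool on which its cost is some $K\ge k^\alpha$, although a single heuristic $h$ has $N_{\{h\}}=O(\alpha K\log k/k)$.*

*Proof.* Give $s$ an edge of cost 1 to a goal, and a zero-cost edge into a complete binary tree with zero-cost edges and $D=\lceil\alpha\log_2k\rceil+1$ levels. Run the algorithm with all heuristics zero. It must generate the whole binary tree, since any unseen leaf could be a goal. Its cost $K$ is therefore at least $k^\alpha$.

Some heuristic $h$ is looked up at most $K/k$ times. Keep $h=0$ at those states and their ancestors, and set $h=2$ on the rest of the binary tree. This is consistent and does not change the run. But now $N_{\{h\}}\le2+2DK/k$. □

Without consistency the best possible ratio is thus $\Omega(k)$, and without randomization it is $\Omega(k/\log k)$. Both statements hold even if any fixed polynomial in $k$ is allowed as an additive term.

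## 6 Conclusion

When lookups are the constraint, a search over a consistent pool can perform within a constant factor of the best subset, up to an additive term, even though finding such a subset is NP-hard. The guarantee is on the effort of the search itself. It rests on a sampler that rarely falls below any one heuristic, and on the fact that a cutoff missed at one state remains available at its descendants.

We have not run experiments or optimized the constants, and the constant in Theorem 2 is large. Two theoretical questions remain for best-first search on general graphs: whether a constant factor is possible without being given the lookup limit, and whether the bookkeeping of Theorem 1 can be made nearly linear.
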